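# The Exact Sub-optimality of Path Consistency in Tsallis Entropy Regularized MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far from optimal a policy can be when it satisfies the path consistency equation of a Tsallis entropy regularized MDP. For the sparse entropy, Nachum et al. (2018) bounded this loss by $\alpha/(1-\gamma)$, where $\alpha$ is the regularization weight and $\gamma$ the discount factor. We characterize the worst case exactly, for every Tsallis index $q>1$, every number of actions $n$, and every $\gamma$. In the sparse case it equals
$$\alpha\Big[\frac{\gamma}{1-\gamma}\Big(1-\frac1{2n}\Big)-\frac{n}{2\lfloor n^2/4\rfloor}\Big]\qquad\text{whenever }\gamma\ge\min\Big\{\frac4{n+1},\frac9{10}\Big\}.$$
We then allow an error $\epsilon$ in the $d$-step consistency equation and find the best possible coefficient of $\epsilon$ in closed form, for all $n$, $d$ and $\gamma$. It is $2/(1-\gamma)$ for $d=1$, but has order $1/((1-\gamma)(1-\gamma^d))$ for every $d\ge2$. Longer paths therefore weaken the guarantee in stochastic MDPs, although they strengthen it in deterministic ones.

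## 1 Introduction

In reinforcement learning (RL), adding an entropy bonus to the reward makes the Bellman equations smooth and the optimal policy stochastic. The Shannon entropy gives a softmax policy, while the Tsallis entropy of index two gives a sparse one (Lee et al., 2018). Geist et al. (2019) and Li et al. (2019) developed the theory for general regularizers.

*Path consistency learning* (PCL) fits a policy and a value function to an equation that the optimal pair satisfies along every sequence of actions. For the Shannon entropy, every solution is optimal (Nachum et al., 2017). For the sparse entropy, Nachum et al. (2018) proposed an equation with linear complementarity constraints and proved that its solutions are $\alpha/(1-\gamma)$-optimal. Later work expressed the optimal multipliers for general regularizers (Li et al., 2019; Brekelmans et al., 2022). Error bounds for fitting the one-step equation are known in the soft case (Dai et al., 2018; Touati & Vincent, 2020) and the sparse case (Zhou et al., 2021). To our knowledge, this leaves open both the true worst case of the sparse equation and the exact sensitivity of the multi-step equation to errors.

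In this paper, we answer both questions. We **1)** characterize the worst-case loss of a consistent policy for every index $q>1$, with a closed form in the sparse case except at small discount factors, **2)** compute the worst-case loss in the original, unregularized MDP for $\gamma\ge6/7$, and **3)** extend the guarantee to inexact multi-step consistency, with optimal coefficients for both $\alpha$ and $\epsilon$. The first two results lower the known constants and show that the order $\alpha/(1-\gamma)$ cannot be improved as $\gamma\to1$. The third shows that going from one step to two can cost a full factor of the horizon.

## 2 Markov Decision Processes (MDPs)

We consider MDPs with a finite state space $\mathcal X$, an action space $\mathcal A$ of size $n\ge2$, real rewards $r(x,a)$, transition kernel $P$, and discount factor $\gamma\in(0,1)$. Policies are stationary unless stated otherwise, and $P_\pi$ is the state transition matrix of $\pi$. For $f:\mathcal X\times\mathcal A\to\mathbb R$, let
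$$W^\pi_f(x)=\mathbb E\Big[\sum_{t\ge0}\gamma^tf(x_t,a_t)\,\Big|\,x_0=x,\pi\Big].$$
Some deterministic policy maximizes $W_f^\pi$ at all states simultaneously (Puterman, 1994). We write $V^\pi=W^\pi_r$, $V^*=\max_\pi V^\pi$, and $PV(x,a)=\sum_{x'}P(x'|x,a)V(x')$. The simplex over $\mathcal A$ is $\Delta$, and $\mathrm{TV}(p,m)=1-\sum_a\min(p_a,m_a)$.

## 3 Entropy Regularized MDPs

Fix $q>1$ and $\alpha>0$. For $p\in\Delta$, let $N(p)=\frac1q\sum_ap_a^q$. It ranges from $N_-=n^{1-q}/q$, at the uniform distribution, to $N_+=1/q$, at a point mass. The Tsallis entropy and the Bregman divergence of its negative are
$$H(p)=\frac{N_+-N(p)}{q-1},\qquad D(p,m)=N(m)+\frac{N(p)-\sum_ap_am_a^{q-1}}{q-1}\ge0 .$$
The regularized value $V_q^\pi$ is the value of $\pi$ for the reward $r(x,a)+\alpha H(\pi(\cdot|x))$, and $V_q^*=\max_\pi V_q^\pi$. For $q=2$ we have $H(p)=\frac12(1-\|p\|^2)$ and $D(p,m)=\frac12\|p-m\|^2$. The limit $q\to1$ gives the Shannon entropy.

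## 4 Path Consistency Learning in Tsallis MDPs

Fix $b\ge0$. A *candidate* consists of a function $V$, a policy $\mu$, and multipliers satisfying
$$\lambda(a|x)\ge0,\qquad\lambda(a|x)\mu(a|x)=0,\qquad-\alpha b\le\Lambda(x)\le0 .$$
Define
$$\tilde r(x,a)=r(x,a)+\frac{\alpha}{q-1}\Big(\frac1q-\mu(a|x)^{q-1}\Big)+\lambda(a|x)-\Lambda(x),\qquad \delta=\tilde r+\gamma PV-V. \tag{1}$$
The candidate is *consistent* if $\delta=0$. Only the length of the interval for $\Lambda$ matters, since a translation can be absorbed into $V$.

The optimal pair satisfies $\delta=0$ with $\Lambda(x)=-\alpha N(\mu(\cdot|x))$ (Li et al., 2019, Theorem 1), so $b=1/q$ is a natural choice. Imposing this nonlinear relation would force optimality, as Lemma 1 in the appendix shows. The interval constraint is a linear relaxation of it.

We call $q=2$, $b=1/2$ the *sparse case*. Here $\delta=0$ is exactly the equation of Nachum et al. (2018). Their Theorem 2 and Corollary 1 state that consistent candidates satisfy
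$$V_2^*-V_2^\mu\le\frac{\alpha}{1-\gamma},\qquad V^*-V^\mu\le\Big(\frac32-\frac1n\Big)\frac{\alpha}{1-\gamma}. \tag{2}$$

PCL works with the error along a path of length $d$,
$$J=-V(x_0)+\gamma^dV(x_d)+\sum_{t<d}\gamma^t\tilde r(x_t,a_t).$$
By telescoping, $J$ has the same expectation as $\sum_{t<d}\gamma^t\delta(x_t,a_t)$. A candidate is *$(d,\epsilon)$-consistent* if
$$\big|\mathbb E[J\mid x_0,a_{0:d-1}]\big|\le\epsilon \tag{3}$$
for every initial state and every action sequence fixed in advance. The multi-step equation of Nachum et al. (2018) is the case $\epsilon=0$.

## 5 Worst-Case Performance of Consistent Policies

We first treat exact consistency. The theorems of this section are proved in Appendix A. Every worst case is a supremum over all finite MDPs with the given $n$ and $\gamma$, all candidates of the stated kind, and all states. Let
$$c=b+N_+-N_-,\qquad B=\frac{\gamma c}{1-\gamma},\qquad\kappa=\min_{1\le k<n}\Big[\frac{k^{1-q}}{q(q-1)}+\frac{(n-k)^{1-q}}q\Big],$$
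where $k$ is an integer. Let $\mathcal F$ be the set of continuous, nonnegative, concave functions on $\mathbb R_+^2$ that are homogeneous of degree one. For $F\in\mathcal F$, define
$$
\begin{aligned}
(\mathcal SF)(s,t)=b\min(s,t)+\min_{p,m\in\Delta}\Big\{&s\big[N_+-N(m)+D(p,m)\big]\\
&+t\big[N(m)-N_-\big]+\gamma\sum_aF(sp_a,tm_a)\Big\}.
\end{aligned}\tag{4}
$$
The arguments $s$ and $t$ stand for the probabilities that a competing policy and $\mu$ assign to the same history. By homogeneity, (4) acts on functions of a single variable.

**Theorem 1.** *The operator $\mathcal S$ is a $\gamma$-contraction on $\mathcal F$. If $F$ is its fixed point, the worst case of $V_q^*-V_q^\mu$ over consistent candidates is exactly $\alpha L$, where*
$$L=\frac c{1-\gamma}-F(1,1).$$
*We always have $B-\kappa\le L\le B$. If $q\ge2$ and $\gamma(c+\kappa)\ge q\kappa$, then $L=B-\kappa$. Whenever $L=B-\kappa$, a deterministic MDP with three states attains the worst case.*

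The inequality $L\le B$ is a regularized analogue of the Bellman residual bound of Williams & Baird (1993). The exact value also accounts for the price that a competing policy pays to move away from $\mu$.

The interval $[-\alpha N_+,-\alpha N_-]$ contains every optimal multiplier and corresponds to $b=N_+-N_-$. With this choice $L\to0$ as $q\to1$, in agreement with the soft case. In the sparse case we can say more.

**Theorem 2.** *In the sparse case, $c=1-\frac1{2n}$ and $\kappa=\frac n{2\lfloor n^2/4\rfloor}$. If $\gamma\ge\min\{\frac4{n+1},\frac9{10}\}$, then*
$$L=\frac{\gamma}{1-\gamma}\Big(1-\frac1{2n}\Big)-\frac n{2\lfloor n^2/4\rfloor}. \tag{5}$$
*For every $\gamma$, we have $\Phi\le L\le\Phi/(1-\gamma)$, where $\Phi=\max_{0\le\tau\le1}(B\tau-\kappa\tau^2)$.*

The threshold $4/(n+1)$ is asymptotically sharp. If $\gamma\le4/(n+4)$, then $B<2\kappa$, so $\Phi=B^2/(4\kappa)>B-\kappa$ and (5) fails. In that range the worst-case loss has order $\alpha n\gamma^2$.

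The second bound in (2) also has an exact form.

**Theorem 3.** *In the sparse case with $\gamma\ge6/7$, the worst case of $V^*-V^\mu$ over consistent candidates is attained and equals*
$$\alpha\Big[\frac{\gamma}{1-\gamma}\Big(\frac32-\frac1n\Big)-\frac1{n-1}\Big].$$

## 6 Path Consistency Learning with Errors

We now allow errors, for any $q>1$ and $b\ge0$. Every candidate is consistent in the MDP with reward $r-\delta$. Applying Theorem 1 there gives, for every policy $\pi$,
$$V_q^\pi-V_q^\mu\le\alpha L+W_\delta^\pi-W_\delta^\mu. \tag{6}$$
The difficulty is that (3) concerns actions fixed in advance, whereas $\pi$ and $\mu$ react to the states they visit. The following constant measures this gap exactly. For real $\nu\ge1$, let
$$K(\nu)=\frac1{1-\gamma^d}\Big[1+\frac{2(\nu-1)(\omega-\omega^d)}{(1-\gamma)(1-\omega^d)}\Big],\qquad\omega=\frac\gamma\nu .$$
Let $G$ be the worst case of $V_q^*-V_q^\mu$ over $(d,\epsilon)$-consistent candidates. The next theorem is proved in Appendix B.

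**Theorem 4.** *For all $d\ge1$ and $\epsilon\ge0$,*
$$G\le\alpha L+2K(n)\,\epsilon. \tag{7}$$
*This bound requires only $|\mathbb E[J\mid x_0,a_0]|\le\epsilon$ for all $(x_0,a_0)$, with $a_1,\dots,a_{d-1}$ independent and uniform. Conversely, for every integer $1\le k\le n$,*
$$G\ge\alpha\Big[\frac\gamma{1-\gamma}\Big(b+\frac{1-k^{1-q}}q\Big)-\kappa\Big]+\big[K(n)+K(n/k)\big]\epsilon. \tag{8}$$
*In the examples giving (8), $\mathrm{Var}(J\mid x_0,a_{0:d-1})=O(k/n)$ for fixed $d,\gamma,\epsilon$.*

The same proof adds $2K(n)\epsilon$ to the bound of Theorem 3. It also gives the bound $2K(n)\epsilon$ for soft PCL, where exact consistency implies optimality.

**Corollary 1.** *For all $n$, $d$ and $\gamma$, neither coefficient in (7) can be lowered, even if the other is increased. If $d=1$ and $L=B-\kappa$, then (7) is an equality for every $\epsilon$. If $d\ge2$, then*
$$\lim_{n\to\infty}G=\frac{\gamma\alpha(b+1/q)}{1-\gamma}+\frac{2(1+\gamma)\,\epsilon}{(1-\gamma)(1-\gamma^d)} .$$
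*This limit is unchanged if (3) is strengthened to $\mathbb E[J^2\mid x_0,a_{0:d-1}]\le\epsilon^2$.*

*Proof.* The coefficient $L$ is optimal by Theorem 1, taking $\epsilon=0$. The coefficient $2K(n)$ is optimal by (8), taking $k=1$ and $\epsilon\to\infty$. For $d=1$, $K$ is the constant $1/(1-\gamma)$, and we take $k=n$.

For $d\ge2$, take $k=\lceil\sqrt n\rceil$. Since $\kappa\to0$, the bounds (7) and (8) both tend to the stated limit. If $\epsilon>0$, the examples built for any $\epsilon'<\epsilon$ satisfy the mean-square condition for large $n$, because their variances vanish. If $\epsilon=0$, they have $J=0$ identically. ∎

For $d\ge2$ and $\omega=\gamma/n$, we have
$$(1-\gamma)(1-\gamma^d)K(n)=1-\gamma+2\gamma\Big(1-\frac1n\Big)\frac{1-\omega^{d-1}}{1-\omega^d}.$$
The last fraction lies in $[2/3,1]$ and exceeds $1-\gamma^{d-1}$. Hence the right side lies in $[2/3,2]$, and $K(n)>1/(1-\gamma)$. At equal error, every $d\ge2$ thus has a larger coefficient than $d=1$. Deterministic MDPs behave in the opposite way.

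**Corollary 2.** *In a deterministic MDP, a $(d,\epsilon)$-consistent candidate satisfies $V_q^*-V_q^\mu\le\alpha L+2\epsilon/(1-\gamma^d)$.*

*Proof.* Here (3) bounds the discounted sum of $\delta$ along every path of length $d$. Splitting a trajectory into such paths gives $|W_\delta^\pi|\le\epsilon/(1-\gamma^d)$. Now apply (6). ∎

For example, take $n=729$, $\gamma=0.99$ and $d=10$, one of the settings of Nachum et al. (2018). Then $K(n)\approx2078$, compared with $100$ for $d=1$ and about $10.5$ in deterministic MDPs.

We can also bound the loss by the mean-square objective that PCL minimizes. Suppose paths are generated by drawing $(x_0,a_0)\sim\mathcal D$ and then following a policy $\mu'$. Call a law on $\mathcal X\times\mathcal A$ *reachable* if it is the law of some $(x_t,a_t)$ under a possibly non-stationary policy started from a distribution $P_0$.

**Corollary 3.** *Suppose every reachable law is at most $C\mathcal D$. Let $e(x,a)=\mathbb E[J\mid x_0=x,a_0=a]$ and $\mathcal E=\mathbb E_{\mathcal D}[e^2]\le\mathbb E[J^2]$. Then*
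$$\mathbb E_{P_0}\big[V_q^*-V_q^\mu\big]\le\alpha L+\frac{2(1+\gamma)\sqrt{C\mathcal E}}{(1-\gamma)(1-\gamma^d)} .$$

*Proof.* Let $g$ and $h$ be the value and action-value functions of $\mu'$ for the reward $\delta$. Then
$$h(x,a)=\sum_{i\ge0}\gamma^{id}\,\mathbb E[e(x_{id},a_{id})\mid x_0=x,a_0=a,\mu'].$$
Following $\mu'$ preserves reachability. By Cauchy–Schwarz, $|\mathbb Eh|\le\sqrt{C\mathcal E}/(1-\gamma^d)$ under every reachable law, and the same follows for $|\mathbb Eg|$. Substitute $\delta=h-\gamma Pg$ in (6) and sum over time. ∎

Jia et al. (2025) proved a related finite-horizon bound from the full second moment and coverage at every step of the path. Corollary 3 uses only the conditional mean and coverage at the first step. We do not claim that it is sharp.

Using the value of a reference policy as a potential is an idea from reward shaping (Ng et al., 1999), and we use it again for Theorem 4. The product of the two horizons also appears in the action-chunking bounds of Li et al. (2025), where the error is a total variation distance between open-loop and closed-loop data.

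## 7 Conclusions

We characterized the worst-case loss of path-consistent policies for all Tsallis indices $q>1$, and found the optimal sensitivity of the multi-step equation to errors. Questions that remain open include **1)** a closed form for $L$ at small $\gamma$ or for $1<q<2$, **2)** the constant of Theorem 3 for $\gamma<6/7$, and **3)** the exact value of $G$ for finite $n$ when $d\ge2$ and $\epsilon>0$.

## Appendix A: Proofs of Section 5

We begin with a regularized form of the performance difference identity (Kakade & Langford, 2002). Expressions such as $N(\mu)$ are evaluated state by state.

**Lemma 1.** *For every candidate and every policy $\pi$,*
$$V_q^\pi-V=(I-\gamma P_\pi)^{-1}\big[\langle\pi,\delta-\lambda\rangle+\Lambda+\alpha N(\mu)-\alpha D(\pi,\mu)\big].$$

*Proof.* We have $(I-\gamma P_\pi)(V_q^\pi-V)=\langle\pi,r+\gamma PV\rangle-V+\alpha H(\pi)$. By (1), this equals
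$$\langle\pi,\delta-\lambda\rangle+\Lambda+\frac\alpha{q-1}\big[\langle\pi,\mu^{q-1}\rangle-N(\pi)\big].$$
The last term is $\alpha N(\mu)-\alpha D(\pi,\mu)$. ∎

The next lemma is of Pinsker type. Its case $q=2$ is among the sharp inequalities of Beretta et al. (2026).

**Lemma 2.** *The minimum of $D$ over pairs with disjoint supports is $\kappa$. If $q\ge2$, then $D(p,m)\ge\kappa\,\mathrm{TV}(p,m)^q$ for all $p,m\in\Delta$.*

*Proof.* For disjoint supports, $D=N(p)/(q-1)+N(m)$. By Jensen's inequality, this is minimized by uniform distributions on complementary sets, which gives $\kappa$. In general, Taylor's formula gives
$$D(p,m)=\sum_a(p_a-m_a)^2\int_0^1(1-\theta)\big(m_a+\theta(p_a-m_a)\big)^{q-2}\,d\theta .$$
The right side is homogeneous of degree $q$ on nonnegative vectors. For $q\ge2$, it does not increase when $\min(p,m)$ is subtracted from both arguments. The remainders are $\mathrm{TV}(p,m)$ times two distributions with disjoint supports. ∎

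Fix a pair $(p^\circ,m^\circ)$ with disjoint supports and $D(p^\circ,m^\circ)=\kappa$.

All our examples are built in the same way. We specify $P$, $\mu$, $\Lambda$ and $\delta$, set $V=0$ and $\lambda=0$, and solve (1) for $r$. If nonnegative rewards are required, one can add a constant to $r$ and that constant divided by $1-\gamma$ to $V$. This changes neither the errors nor the losses.

In the rest of this appendix $\delta=0$, and by scaling $\alpha=1$.

### Proof of Theorem 1

**The operator.** The expression in braces in (4) is jointly continuous. For fixed $(p,m)$ it is nonnegative, concave and homogeneous in $(s,t)$. Thus $\mathcal S$ maps $\mathcal F$ to itself, and it is clearly monotone. Since $\sum_a(sp_a+tm_a)=s+t$, it is a $\gamma$-contraction for the complete metric $\max_{s+t=1}|F_1-F_2|$.

**Upper bound.** For a consistent candidate and any policy $\pi$, put
$$u=\frac{N_+}{1-\gamma}-(V_q^\pi-V),\qquad w=V_q^\mu-V+\frac{b-N_-}{1-\gamma}.$$
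Then $V_q^\pi-V_q^\mu=c/(1-\gamma)-u-w$. Lemma 1 and $\langle\mu,\lambda\rangle=0$ give
$$
\begin{aligned}
u&=-\Lambda+N_+-N(\mu)+D(\pi,\mu)+\langle\pi,\lambda\rangle+\gamma P_\pi u,\\
w&=b+\Lambda+N(\mu)-N_-+\gamma P_\mu w .
\end{aligned}\tag{9}
$$
In particular $u,w\ge0$, so $U(s,t)=\min_x[su(x)+tw(x)]$ belongs to $\mathcal F$.

We have $-s\Lambda+t(b+\Lambda)\ge b\min(s,t)$. Also, the law of the next state given the action is the same for both policies, so
$$s(P_\pi u)(x)+t(P_\mu w)(x)\ge\sum_aU\big(s\pi(a|x),t\mu(a|x)\big).$$
Hence $U\ge\mathcal SU$, and iterating gives $U\ge F$. Therefore $u+w\ge F(1,1)$, that is, $V_q^\pi-V_q^\mu\le L$.

**Lower bound.** Take the complete $n$-ary tree of depth $k$, in which action $a$ leads to child $a$. Label the root $(1,1)$. At an internal node labeled $(s,t)$:

- let $(\pi,\mu)$ be a minimizing pair $(p,m)$ for $(\mathcal SF)(s,t)$;
- set $\Lambda=0$ if $s\ge t$, and $\Lambda=-b$ otherwise;
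- label child $a$ by $(sp_a,tm_a)$.

Leaves are absorbing, with $\pi=\mu$ and $\Lambda=0$.

At a node labeled $(s,t)$, let $R=su+tw-F(s,t)$. By (4) and (9), the value of $R$ at an internal node is $\gamma$ times the sum of its values at the children. At a leaf $u+w=c/(1-\gamma)$, so $R\le(s+t)c/(1-\gamma)$. The leaf labels sum to $(1,1)$. Thus the loss at the root is at least $L-2c\gamma^k/(1-\gamma)$, and we let $k\to\infty$.

**The three-state MDP.** Take a root with $\pi=p$, $\mu=m$ and $\Lambda=0$, and two absorbing states on which $\pi=\mu$. At $x_+$, $\mu$ is deterministic and $\Lambda=0$. At $x_-$, $\mu$ is uniform and $\Lambda=-b$. Root actions with $p_a>m_a$ lead to $x_+$, and the others lead to $x_-$.

By Lemma 1, the values of $x_+$ and $x_-$ differ by $c/(1-\gamma)$, and at the root
$$V_q^\pi-V_q^\mu=B\,\mathrm{TV}(p,m)-D(p,m). \tag{10}$$
The pair $(p^\circ,m^\circ)$ gives $L\ge B-\kappa$.

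**The closed form.** Write $f=F(1,1)$. Let $(p,m)$ be a minimizer in (4) at $(1,1)$, and let $\tau=\mathrm{TV}(p,m)$. Then
$$f=c+D(p,m)+\gamma\sum_aF(p_a,m_a). \tag{11}$$
In particular $f\ge c$, so $L\le B$.

Concavity and homogeneity make $F$ superadditive. Being nonnegative, it is also nondecreasing, so $F(s,t)\ge f\min(s,t)$. For $q\ge2$, Lemma 2 and (11) now give
$$f\ge\frac{c+\kappa\tau^q}{1-\gamma+\gamma\tau}. \tag{12}$$
If $\gamma(c+\kappa)\ge q\kappa$, then
$$c+\kappa\tau^q\ge c+\kappa-q\kappa(1-\tau)\ge(c+\kappa)(1-\gamma+\gamma\tau).$$
Hence $f\ge c+\kappa$, which is $L\le B-\kappa$. ∎

### Proof of Theorem 2

The values of $c$ and $\kappa$ follow from their definitions. Taking $m=m^\circ$ and $p=\tau p^\circ+(1-\tau)m^\circ$ in (10) gives $L\ge\Phi$. For the value of $\tau$ in (12),
$$L\le\frac{B\tau-\kappa\tau^2}{1-\gamma+\gamma\tau}\le\frac\Phi{1-\gamma}.$$

We have $(n-1)\kappa\le2n/(n+1)\le2c$. Thus $\gamma\ge4/(n+1)$ implies $\gamma(c+\kappa)\ge2\kappa$, and Theorem 1 gives (5).

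It remains to prove $f\ge c+\kappa$ for $n\in\{2,3\}$ and $\gamma\ge9/10$. The operator $\mathcal S$, and hence its fixed point, is nondecreasing in $\gamma$, so we may take $\gamma=9/10$. We use the following constants.

| $n$ | $c$ | $\kappa$ | $f_0$ | $\beta=\gamma f_0$ | $A=c+\beta$ | $\rho=\kappa/n^2$ |
|---|---|---|---|---|---|---|
| 2 | 3/4 | 1 | 5/3 | 3/2 | 9/4 | 1/4 |
| 3 | 5/6 | 3/4 | 14/9 | 7/5 | 67/30 | 1/12 |

In both rows $A-f_0\ge2\rho$ and $\gamma A\ge2\kappa$. Moreover, for every real $\theta$,
$$c+\kappa\theta^2+\beta(1-\theta)\ge A-\frac{\beta^2}{4\kappa}\ge f_0 . \tag{13}$$
Together with (12), this gives $f\ge f_0$. Let $\bar m$ be the uniform distribution. Substituting $F\ge f_0\min(s,t)$ in (4) yields
$$
\begin{aligned}
F(s,t)\ge c\min(s,t)+\min_{p,m}\Big\{&\tfrac{(s-t)^+}2(1-\|m\|^2)+\tfrac{(t-s)^+}2\|m-\bar m\|^2\\
&+\tfrac s2\|p-m\|^2+\beta\sum_a\min(sp_a,tm_a)\Big\}.
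\end{aligned}\tag{14}
$$
We claim that
$$F(s,t)\ge\min\big\{A\min(s,t),\ f_0\min(s,t)+\rho|s-t|\big\}. \tag{15}$$
In each case below, $(p,m)$ is a minimizer in (14).

*Case $t\ge s$.* Let $S=\{a:sp_a>tm_a\}$. If $S$ is empty, (14) gives $F\ge As$. Otherwise $k=|S|$ lies in $[1,n-1]$. With $y=p(S)$ and $z=m(S)$, Lemma 2 gives
$$F(s,t)\ge s\big[c+\kappa(y-z)^2+\beta(1-y+z)\big]+(t-s)\big[\kappa(z-k/n)^2+\beta z\big].$$
The first bracket is at least $f_0$ by (13). The second is at least $\rho$, because $2\kappa k/n\le1\le\beta$.

*Case $s\ge t$.* First take $(s,t)=(3,1)$. Let $S=\{a:m_a>3p_a\}$, $y=p(S)$ and $z=m(S)$. Since $3\kappa\ge2$ and $4/3\le\beta\le2$,
$$
\begin{aligned}
F(3,1)&\ge c+2z(1-z)+2(z-y)^2+\beta(1-z+3y)\\
&\ge A+(2-\beta)z+(3\beta-4)y\ \ge\ A .
\end{aligned}
$$
Concavity and $A-f_0\ge2\rho$ give $F(s,1)\ge f_0+\rho(s-1)$ on $[1,3]$. Monotonicity gives $F(s,1)\ge A$ for $s\ge3$. By homogeneity, (15) follows.

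We now apply (15) to the terms of (11). If $F(p_a,m_a)\ge A\min(p_a,m_a)$ for every $a$, then
$$f-c\ge\kappa\tau^2+2\kappa(1-\tau)\ge\kappa.$$
Otherwise the second bound in (15) holds for some action. With $\sigma=\min_a|p_a-m_a|$, we get
$$f-c\ge\tfrac12\|p-m\|^2+\beta(1-\tau)+\gamma\rho\sigma .$$

For $n=2$ we have $\sigma=\tau$, and the right side is $\tau^2-1.275\tau+1.5>1=\kappa$.

For $n=3$ the numbers $|p_a-m_a|$ are $\tau$, $\tau-\sigma$ and $\sigma$. With $\theta=\sigma-\tau/2$, the right side equals
$$\tfrac34\tau^2-1.3625\,\tau+1.4+\theta^2+0.075\,\theta\ \ge\ 1.4-\frac{1.3625^2}3-0.0375^2>\frac34=\kappa .$$
Thus $f\ge c+\kappa$ in every case. ∎

### Proof of Theorem 3

Consistency reads $r+\gamma PV-V=\mu-\frac12-\lambda+\Lambda$. Let $\pi$ be a deterministic optimal policy of the original MDP, and let $p(x)=\mu(\pi(x)|x)$. Put
$$u=\frac1{2(1-\gamma)}-(V^\pi-V),\qquad w=V^\mu-V+\frac{1-1/n}{1-\gamma}.$$
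Then $V^*-V^\mu=(\frac32-\frac1n)/(1-\gamma)-u-w$, and
$$u=1-p+\langle\pi,\lambda\rangle-\Lambda+\gamma P_\pi u,\qquad w=\tfrac12+\Lambda+\|\mu\|^2-\tfrac1n+\gamma P_\mu w .$$
Both functions are nonnegative. For $t\in[0,1]$, let $U(t)=\min_x[u(x)+tw(x)]$. Keeping only the action $\pi(x)$ in $P_\mu w$, and using $(t-1)\Lambda\ge0$, we obtain
$$u+tw\ge1-p+\tfrac t2+t\big(\|\mu\|^2-\tfrac1n\big)+\gamma U(tp). \tag{16}$$

Let $U_0(t)=\min\{\frac t{2(1-\gamma)},1+\frac t2\}$. The function $p\mapsto1-p+\frac t2+\gamma U_0(tp)$ is concave. It is at least $U_0(t)$ at $p=0$ and $p=1$, and hence on $[0,1]$. So (16) gives $\max(U_0-U)\le\gamma\max(U_0-U)$, which means $U\ge U_0$.

Now take $t=1$ in (16), and use
$$\|\mu\|^2\ge p^2+\frac{(1-p)^2}{n-1}\ge\frac1{n-1}-2p+2p^2.$$
This gives
$$u+w\ge\frac32-\frac1n+\frac1{n-1}+\gamma U_0(p)-(3p-2p^2).$$
For $\gamma\ge6/7$ we have $\gamma U_0(p)\ge\min\{3p,\frac67+\frac37p\}\ge3p-2p^2$. The last step holds because $2p^2-\frac{18}7p+\frac67$ has negative discriminant. This proves the upper bound.

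For equality, use the three-state MDP in which, at the root, $\pi$ plays one action and $\mu$ is uniform on the others. The expected rewards of $\mu$ at $x_+$ and $x_-$ are $\frac12$ and $\frac1n-1$. At the root, the expected reward of $\pi$ is $\frac1{n-1}$ below that of $\mu$. Summing over time gives the stated loss. ∎

## Appendix B: Proofs of Section 6

Write $\eta=\epsilon/(1-\gamma^d)$.

### Proof of the upper bound in Theorem 4

Let $e(x,a)=\mathbb E[J\mid x_0=x,a_0=a]$, with the later actions independent and uniform. Averaging (3) gives $|e|\le\epsilon$, and we use nothing else. By (6), it suffices to show $|W_\delta^\pi|\le K(n)\epsilon$ for every $\pi$. By symmetry and Section 2, we need only the upper bound, and only for deterministic $\pi$.

Let $\bar P$ be the transition matrix of the uniform policy. Let $g$ and $h$ be its value and action-value functions for the reward $\delta$. Then
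$$h=e+\gamma^dP\bar P^{d-1}g,\qquad g(x)=\frac1n\sum_ah(x,a),\qquad\delta=h-\gamma Pg. \tag{17}$$
The first two identities imply $|h|\le\eta$ and $|g|\le\eta$. Put
$$z=\eta-g\ge0,\qquad v(x)=\frac{\eta-h(x,\pi(x))}n,\qquad\omega=\frac\gamma n,\qquad T=\omega P_\pi,\qquad\beta=2\eta\Big(1-\frac1n\Big).$$

Since $\bar P\ge P_\pi/n$ entrywise, the first identity in (17) gives $nv\ge\gamma^dP_\pi\bar P^{d-1}z\ge nT^dz$. The second gives $z\le v+\beta$. Thus
$$\sigma=v-T^dz\ge0,\qquad\zeta=v+\beta-z\ge0.$$
These satisfy $(I-T^d)z=\beta+\sigma-\zeta$ and $Tz-v=(T-T^d)z-\sigma$. Consequently,
$$(I-T^d)(Tz-v)=(\omega-\omega^d)\beta-(I-T)\Big[\sigma+\sum_{i=1}^{d-1}T^i\zeta\Big]. \tag{18}$$

The third identity in (17) gives $\delta(x,\pi(x))=(1-\gamma)\eta+n(Tz-v)(x)$. Since $nT=\gamma P_\pi$,
$$W_\delta^\pi=\eta+n(I-nT)^{-1}(Tz-v).$$
All the matrices here commute. Both $(I-T^d)^{-1}$ and
$$(I-nT)^{-1}(I-T)=I+(n-1)T(I-nT)^{-1}$$
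are entrywise nonnegative. The last term of (18) therefore contributes a nonpositive amount to $W_\delta^\pi$, and
$$W_\delta^\pi\le\eta+\frac{n\beta(\omega-\omega^d)}{(1-\gamma)(1-\omega^d)}=K(n)\epsilon .\qquad∎$$

### Proof of the lower bound in Theorem 4

**A component.** Fix $k$, and put
$$\nu=\frac nk,\qquad\omega=\frac\gamma\nu,\qquad Z=\frac{2\eta(1-1/\nu)}{1-\omega^d}.$$
Identify $\mathcal A$ with $\mathbb Z_n$. The component $\mathcal C_k$ has states $y_j$ for $j\in\mathbb Z_n$, and a cycle $o_1\to\dots\to o_d\to o_1$ that is followed under all actions. At $y_j$, the actions $j+1,\dots,j+k$ are *marked*. A marked action leads to a uniformly random $y$-state, and an unmarked action leads to $o_1$. Define
$$g(o_i)=h(o_i,a)=\begin{cases}\eta,&i<d,\\-\eta,&i=d,\end{cases}\qquad h(y_j,a)=\begin{cases}\eta-\nu\omega^dZ,&a\text{ marked},\\-\eta,&\text{otherwise},\end{cases}$$
and $g(y_j)=\eta-Z$. Set $\delta=h-\gamma Pg$.

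For a fixed action sequence,
$$\mathbb E\sum_{t<d}\gamma^t\delta(x_t,a_t)=h(x_0,a_0)+\sum_{t=1}^{d-1}\gamma^t\,\mathbb E\big[h(x_t,a_t)-g(x_t)\big]-\gamma^d\,\mathbb Eg(x_d).$$
If $t\ge1$ and $x_t$ is a $y$-state, its index is uniform, so $a_t$ is marked with probability $1/\nu$. By the choice of $Z$,
$$\tfrac1\nu(\eta-\nu\omega^dZ)-\big(1-\tfrac1\nu\big)\eta=\eta-Z.$$
Hence the middle sum vanishes. Three cases remain.

- If $x_0$ is on the cycle, then $x_d=x_0$, and the total is $\pm\epsilon$.
- If $x_0$ is a $y$-state and $a_0$ is unmarked, then $x_d=o_d$, and the total is $-\epsilon$.
- If $a_0$ is marked, then $x_d$ is a $y$-state with probability $\nu^{1-d}$, and otherwise lies in $\{o_1,\dots,o_{d-1}\}$. So $\gamma^d\mathbb Eg(x_d)=\gamma^d\eta-\nu\omega^dZ$, and the total is $\epsilon$.

Thus (3) holds. At every marked pair,
$$\delta=(1-\gamma)\eta+\nu(\omega-\omega^d)Z=(1-\gamma)K(\nu)\epsilon .$$

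**The MDP.** Let $\mathcal C^+$ be a copy of $\mathcal C_1$ with $\Lambda=0$. Let $\mathcal C^-$ be a copy of $\mathcal C_k$ with $\delta$ negated and $\Lambda=-\alpha b$. Add a root with $\Lambda=0$. Each root action in the support of $p^\circ$ has the error and transition law of a marked pair of $\mathcal C^+$. Every other root action has those of a marked pair of $\mathcal C^-$. Then (3) also holds at the root.

Let $\mu$ equal $m^\circ$ at the root, be uniform on the marked actions at the $y$-states, and be arbitrary on the cycles. Let $\pi$ equal $p^\circ$ at the root and agree with $\mu$ elsewhere. Started at the root, neither policy reaches a cycle. By Lemma 1, their values there are
$$V_q^\pi=K(n)\epsilon+\alpha N(m^\circ)-\alpha\kappa+\frac{\gamma\alpha}{1-\gamma}\cdot\frac1q,$$
$$V_q^\mu=-K(n/k)\epsilon+\alpha N(m^\circ)+\frac{\gamma\alpha}{1-\gamma}\Big(\frac{k^{1-q}}q-b\Big).$$
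Subtracting gives (8).

**The variance.** Since $V=0$, we have $J=\sum_{t<d}\gamma^t\delta(x_t,a_t)$ on every path. This is bounded uniformly in $n$ and $k$, because $Z\le2\eta/(1-\gamma^d)$ and $\nu\omega^d\le1$.

Fix $x_0$ and the action sequence. If $d=1$, then $J$ is constant. If $d\ge2$, it is constant outside the event that $a_1$ is marked at $x_1$, which has probability at most $k/n$. Its variance is therefore $O(k/n)$. ∎
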